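\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\proj}{proj}
\newcommand{\J}{\mathcal{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short convergence proof for nonconvex IMRT planning\\ with dose--volume constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Dose--volume constraints turn fluence map optimization into a problem over a union of exponentially many convex sets.
Maass, Kim, and Aravkin introduced a projected gradient method for a relaxation of this problem and showed that its iterates converge to a local minimizer.
We give a short, self-contained proof of their convergence theorems.
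It consists of one inequality and three substitutions, which yield descent, local optimality, and convergence of the whole sequence.
The same argument gives an eventual linear rate, and shows that the beamlet intensities converge even at the largest admissible step size, where the auxiliary variables may oscillate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A plan for intensity-modulated radiation therapy (IMRT) assigns an intensity to each of many small beamlets, with the aim of irradiating a tumor while protecting the organs-at-risk (OARs) around it.
Some organs tolerate a high dose as long as it is confined to a small part of their volume.
Prescriptions therefore include {\it dose--volume constraints}, which cap the number of voxels whose dose exceeds a threshold.
These constraints can be replaced by convex restrictions \cite{fu}, or kept as cardinality constraints \cite{penfold}.

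Maass, Kim, and Aravkin \cite{mka} take the second path.
They impose the cardinality constraints on auxiliary variables, minimize out the beamlet intensities, and run projected gradient descent on the resulting value function.
Their main result \cite[Theorem~2]{mka} is that the iterates converge to a local minimizer and reach accuracy $\epsilon$ within $\mathcal{O}(1/\epsilon)$ steps.
A companion result \cite[Theorem~1]{mka} treats cluster points under a weaker step size condition.
We give a simpler proof of both, after a look at the existing arguments.

\subsection{Challenge of whole-sequence convergence}

Each choice of the voxels allowed to exceed their thresholds determines a convex piece of the feasible set.
On a single piece the analysis would be classical, and the difficulty is that the iterates can move between pieces.
The proof in \cite{mka} describes the fixed points of the method entry by entry, splits into cases according to whether the gradient vanishes at a cluster point, and shows by induction that an iterate near that point cannot trade one positive entry for another.

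A second route is the Kurdyka--\L{}ojasiewicz (KL) theory of Attouch, Bolte, and Svaiter \cite{abs}, which gives convergence of bounded projected gradient sequences to critical points.
Linear rates follow when the KL exponent is $1/2$, and Li and Pong \cite{lipong} give rules for computing exponents.
This route is brief only if the KL inequality and the accompanying convergence theorem are taken as given, and local optimality needs a further argument.

The simplest earlier elementary route that we know comes from iterative hard thresholding \cite{bd}.
For sparse least squares with a regular matrix, Beck and Eldar \cite[Theorems~3.1 and~3.2]{be} show that cluster points are fixed points, characterize the fixed points, show that there are finitely many, and deduce convergence of the whole sequence.
Lu and Zhang \cite{luzhang} prove local optimality of the cluster points of block coordinate descent for a closely related penalty problem.
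For general finite unions of convex sets, Dao and Tam \cite{daotam} prove local convergence.
Alcantara and Lee obtain whole-sequence convergence with local linear rates, under hypotheses that include either single-valuedness of the iteration map at a cluster point (\cite[Theorem~4.4]{al1}, \cite[Theorem~2.1]{al2}) or a KL condition there \cite[Theorem~3.2]{al2}.

\subsection{Contributions}

The whole-sequence arguments above first locate a cluster point and then study the method near it.
We instead compare an iterate with {\it later iterates that are positive in the same entries}.
Such iterates eventually exist by the pigeonhole principle, and the segments leading to them are feasible.
This alone forces the objective values to converge geometrically, so the steps are summable.
The proofs of the two theorems use no description or count of fixed points, no compactness of the iterates, no case distinction, and no KL inequality.
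Ties in the projection may be broken arbitrarily.

The ingredients are familiar.
Testing the quadratic model at a convex combination of two points is a device from convex optimization, for which we follow Nesterov \cite{nesterov} (see also \cite{nng}).
Passing from geometric decay of the values to convergence of the iterates is standard \cite{luotseng}, as is discarding the pieces that are visited finitely often \cite{daotam}.
Smoothness of the value function is known \cite[Theorem~1]{zheng}, although we derive what we need directly.
What we add is the choice of comparison points, which lets a single inequality carry the whole analysis.

Section~\ref{sec:formulation} recalls the model.
Section~\ref{sec:approach} states the algorithm and the convergence results, followed by an example, and Section~\ref{sec:conclusion} concludes.
The proofs are in Appendix~\ref{sec:proofs} and rely on none of the cited results.

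\section{Problem Formulation}
\label{sec:formulation}

We work with the model of \cite{mka}.
Let $x \in \mathbb{R}^m$ hold the beamlet intensities, and let the finite sets $\mathcal{I}$ and $\J \neq \emptyset$ index the targets and the OARs.
Each structure has a number of voxels ($n_i$ or $n_j$), a beamlet-to-voxel matrix ($A_i$ or $A_j$), and a positive weight ($\alpha_i$ or $\alpha_j$).
Target $i$ has prescribed dose $d_i$, and at most $p_j \in [0,100]$ percent of OAR $j$ should exceed the dose $d_j^{\text{dv}}$.
The auxiliary vector $w = (w_j)_{j \in \J} \in \mathbb{R}^N$ has blocks $w_j \in \mathbb{R}^{n_j}$.
With $\lambda > 0$ and $\|\cdot\|$ the Euclidean norm, put
\begin{equation}
    \label{eq:f}
    f(x,w) := \sum_{i \in \mathcal{I}} \frac{\alpha_i}{2n_i} \|A_i x - d_i\|^2
    + \sum_{j \in \J} \frac{\alpha_j}{2n_j} \big\|w_j - (A_j x - d_j^{\text{dv}})\big\|^2
    + \frac{\lambda}{2}\|x\|^2 .
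\end{equation}
Let $\Omega_j$ be the set of vectors in $\mathbb{R}^{n_j}$ with at most $n_jp_j/100$ positive entries.
The problem is
\begin{equation}
    \label{eq:problem}
    \underset{w \in \Omega}{\text{minimize}} \quad g(w) := \min_{x \geq 0} f(x,w),
    \qquad \text{where} \quad \Omega := \prod_{j \in \J} \Omega_j .
\end{equation}

We record one property of the objective and one of the constraints.
First, $f$ is a nonnegative quadratic function whose degree-two part is \eqref{eq:f} with all doses set to zero.
This sum of squares vanishes only if $x = 0$, and then only if $w = 0$.
The Hessian of $f$ therefore has smallest eigenvalue $\mu > 0$, and $\mu \leq \alpha_j/n_j$ for every $j$ because $\alpha_j/n_j$ is a diagonal entry of the Hessian.
In particular, $x(w) := \argmin_{x \geq 0} f(x,w)$ exists and is unique.

Second, let $S(w) \subseteq \{1,\dots,N\}$ be the set of positions where $w$ is positive.
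All vectors $v$ close enough to $w$ satisfy $S(w) \subseteq S(v)$, so $\Omega$ is closed.
Moreover,
\begin{equation}
    \label{eq:segment}
    v \in \Omega \ \text{ and } \ S(w) \subseteq S(v)
    \quad \Longrightarrow \quad
    \text{the segment from $w$ to $v$ lies in $\Omega$},
\end{equation}
since no point of this segment has a positive entry outside $S(v)$.

\section{Algorithmic Approach}
\label{sec:approach}

The method of \cite{mka} is restated as Algorithm~\ref{algo:pg}, without its stopping test.
It uses the vector $s(w) := \nabla_w f(x(w),w)$, whose blocks are
\begin{equation}
    s_j(w) = \frac{\alpha_j}{n_j}\Big[ w_j - \big(A_j x(w) - d_j^{\text{dv}}\big) \Big].
\end{equation}
Lemma~\ref{lem:bounds} will confirm that $s = \nabla g$.

\begin{algorithm}[ht]
    \caption{Projected gradient method of \cite{mka} for problem \eqref{eq:problem}.}
    \label{algo:pg}
    \begin{algorithmic}
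        \State Choose $w^{(0)} \in \Omega$ and step sizes $t_j \in (0, n_j/\alpha_j]$ for $j \in \J$.
        \For{$k = 0,1,2,\dots$}
            \State $x^{(k+1)} \leftarrow x(w^{(k)})$
            \State $w_j^{(k+1)} \leftarrow$ any point of $\proj_{\Omega_j}\big[w_j^{(k)} - t_j s_j(w^{(k)})\big]$, for each $j \in \J$
        \EndFor
    \end{algorithmic}
\end{algorithm}

Accuracy is measured as in \cite{mka}, by the scaled length of one step.

\begin{definition}[$\epsilon$-accurate Solution]
    \label{def:accurate}
    A point $w \in \Omega$ is $\epsilon$-accurate if $\sum_{j \in \J} t_j^{-2}\|w_j - \bar w_j\|^2 \leq \epsilon$ for a choice of projections $\bar w_j \in \proj_{\Omega_j}[w_j - t_j s_j(w)]$.
\end{definition}

The results involve three constants, whose ranges follow from $\mu \leq \alpha_j/n_j \leq 1/t_j$:
\begin{equation}
    \tau := \min_{j \in \J} t_j > 0, \qquad
    \theta := \mu\tau \in (0,1], \qquad
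    \beta := \min_{j \in \J}\Big(\frac{1}{2t_j} - \frac{\alpha_j}{2n_j}\Big) \geq 0 .
\end{equation}
The next two statements are Theorems~1 and~2 of \cite{mka}, with a linear rate added to the second.

\begin{theorem}
    \label{thm:values}
    Suppose that $0 < t_j \leq n_j/\alpha_j$ for all $j \in \J$.
    Then the values $g(w^{(k)})$ are nonincreasing and tend to a limit $g^* \geq 0$.
    Every cluster point $w^*$ of the iterates is a local minimizer of $g$ on $\Omega$ with $g(w^*) = g^*$.
\end{theorem}

\begin{theorem}
    \label{thm:iterates}
    Suppose that $0 < t_j < n_j/\alpha_j$ for all $j \in \J$.
    Then $w^{(k)}$ converges to a local minimizer $w^*$ of $g$ on $\Omega$, and $\|w^{(k)} - w^*\| = \mathcal{O}\big((1-\theta)^{k/2}\big)$.
    An $\epsilon$-accurate solution is found within $\mathcal{O}(1/\epsilon)$ iterations: there is one among the first $n \geq 1$ iterates whenever
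    \begin{equation}
        \label{eq:complexity}
        n \geq \frac{g(w^{(0)}) - g^*}{\beta\tau^2\epsilon}.
    \end{equation}
\end{theorem}

The experiments in \cite{mka} use $t_j = n_j/\alpha_j$, for which the method is block coordinate descent on $f$.
Theorem~\ref{thm:iterates} excludes this choice, but its proof still yields convergence of the treatment plan.

\begin{corollary}
    \label{cor:beamlets}
    Suppose that $0 < t_j \leq n_j/\alpha_j$ for all $j \in \J$.
    Then $x^{(k)}$ converges R-linearly to $x(w^*)$ for some local minimizer $w^*$ of $g$ on $\Omega$.
\end{corollary}

\subsection{Simple example}
\label{sec:example}

The strict inequality in Theorem~\ref{thm:iterates} cannot be dropped when ties are broken arbitrarily.
Take one beamlet, one target voxel, and one OAR with two identical voxels, of which one may exceed the threshold.
Write $w = (a,b)$ and let
\begin{equation}
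    f(x,w) = \tfrac12 (x-5)^2 + \tfrac12 (a - x + 1)^2 + \tfrac12 (b - x + 1)^2 + \tfrac12 x^2,
    \qquad \Omega = \{a \leq 0\} \cup \{b \leq 0\}.
\end{equation}
Here $x(w) = \max\{0, (7+a+b)/4\}$, and the largest admissible step size is $1$.
At both $w = (1,0)$ and $w = (0,1)$ we have $x(w) = 2$ and $w - s(w) = (1,1)$.
The projections of $(1,1)$ onto $\Omega$ are these same two points.
With step size $1$, the iterates $w^{(k)}$ can thus alternate between them forever, while the beamlet intensity stays at $2$.

\section{Conclusions and Future Research}
\label{sec:conclusion}

The convergence theory of \cite{mka} follows from one inequality for a projected gradient step, applied to the current iterate, to a shifted competitor, and to a later iterate.
The combinatorics of dose--volume constraints enters only through \eqref{eq:segment} and the fact that $S(w)$ takes finitely many values.

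The linear rate is asymptotic.
It starts once the iterates have left all the sets $S(w)$ that occur only finitely often, so its implied constant depends on the run, and \eqref{eq:complexity} remains the explicit guarantee.
It would be useful to bound the length of this initial phase for clinical dose matrices.

\begin{thebibliography}{99}

\bibitem{fu}
A.~Fu, B.~Ungun, L.~Xing, and S.~Boyd.
A convex optimization approach to radiation treatment planning with dose constraints.
{\it Optimization and Engineering}, 20, 2019.

\bibitem{penfold}
S.~Penfold, R.~Zalas, M.~Casiraghi, M.~Brooke, Y.~Censor, and R.~Schulte.
Sparsity constrained split feasibility for dose-volume constraints in inverse planning of intensity-modulated photon or proton therapy.
{\it Physics in Medicine and Biology}, 62, 2017.

\bibitem{mka}
K.~Maass, M.~Kim, and A.~Aravkin.
A nonconvex optimization approach to IMRT planning with dose--volume constraints.
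arXiv:1907.10712, 2019.

\bibitem{abs}
H.~Attouch, J.~Bolte, and B.~F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods.
{\it Mathematical Programming}, 137, 2013.

\bibitem{lipong}
G.~Li and T.~K. Pong.
Calculus of the exponent of Kurdyka--\L{}ojasiewicz inequality and its applications to linear convergence of first-order methods.
{\it Foundations of Computational Mathematics}, 18, 2018. arXiv:1602.02915.

\bibitem{bd}
T.~Blumensath and M.~E. Davies.
Iterative thresholding for sparse approximations.
{\it Journal of Fourier Analysis and Applications}, 14, 2008.

\bibitem{be}
A.~Beck and Y.~C. Eldar.
Sparsity constrained nonlinear optimization: optimality conditions and algorithms.
{\it SIAM Journal on Optimization}, 23, 2013. arXiv:1203.4580.

\bibitem{luzhang}
Z.~Lu and Y.~Zhang.
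Sparse approximation via penalty decomposition methods.
{\it SIAM Journal on Optimization}, 23, 2013. arXiv:1205.2334.

\bibitem{daotam}
M.~N. Dao and M.~K. Tam.
Union averaged operators with applications to proximal algorithms for min-convex functions.
{\it Journal of Optimization Theory and Applications}, 181, 2019. arXiv:1807.05810.

\bibitem{al1}
J.~H. Alcantara and C.-p. Lee.
Global convergence and acceleration of projection methods for feasibility problems involving union convex sets.
arXiv:2202.10052, 2022.

\bibitem{al2}
J.~H. Alcantara and C.-p. Lee.
Accelerated projected gradient algorithms for sparsity constrained optimization problems.
In {\it Advances in Neural Information Processing Systems}, 2022. arXiv:2211.02271.

\bibitem{nesterov}
Yu.~Nesterov.
Gradient methods for minimizing composite functions.
{\it Mathematical Programming}, 140, 2013.

\bibitem{nng}
I.~Necoara, Yu.~Nesterov, and F.~Glineur.
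Linear convergence of first order methods for non-strongly convex optimization.
{\it Mathematical Programming}, 175, 2019. arXiv:1504.06298.

\bibitem{luotseng}
Z.-Q. Luo and P.~Tseng.
Error bounds and convergence analysis of feasible descent methods: a general approach.
{\it Annals of Operations Research}, 46, 1993.

\bibitem{zheng}
P.~Zheng and A.~Aravkin.
Relax-and-split method for nonsmooth nonconvex problems.
arXiv:1802.02654, 2018.

\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:approach}}
\label{sec:proofs}

We first place $g$ between two quadratics.\footnote{The upper bound also appears in \cite[Lemma~3]{mka}, where it is obtained from the estimate $\|s_j(w) - s_j(w')\| \leq (\alpha_j/n_j)\|w_j - w_j'\|$.
With several OARs that estimate can fail, because $s_j$ depends on the other blocks through $x(w)$; to see this, regard the two voxels in Section~\ref{sec:example} as separate OARs.
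The proof below does not use it.}

\begin{lemma}
    \label{lem:bounds}
    For all $v, w \in \mathbb{R}^N$,
    \begin{equation}
        \label{eq:bounds}
        \frac{\mu}{2}\|v-w\|^2 \;\leq\; g(v) - g(w) - s(w)^T(v-w) \;\leq\; \sum_{j \in \J} \frac{\alpha_j}{2n_j}\|v_j - w_j\|^2 .
    \end{equation}
    In particular, $g$ is differentiable, hence continuous, and $\nabla g = s$.
\end{lemma}

\begin{proof}
    Expanding the quadratic $f$ about $(x(w),w)$ gives
    \begin{align}
        f(x(w),v) &= g(w) + s(w)^T(v-w) + \sum_{j \in \J} \frac{\alpha_j}{2n_j}\|v_j - w_j\|^2, \label{eq:upper}\\
        f(x(v),v) &\geq g(w) + s(w)^T(v-w) + \frac{\mu}{2}\|v-w\|^2 + \nabla_x f(x(w),w)^T\big(x(v) - x(w)\big). \label{eq:lower}
    \end{align}
    The last term of \eqref{eq:lower} is nonnegative because $x(w)$ minimizes $f(\cdot,w)$ over the convex set $\{x \geq 0\}$.
    Both bounds now follow from $g(v) = f(x(v),v) \leq f(x(w),v)$.
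\end{proof}

The following inequality drives the rest of the argument.
Note that $v$ itself need not be feasible.

\begin{lemma}
    \label{lem:key}
    If $v \in \mathbb{R}^N$ and $(1-\theta)w^{(k)} + \theta v \in \Omega$, then
    \begin{equation}
        \label{eq:key}
        g(w^{(k+1)}) + \beta\|w^{(k+1)} - w^{(k)}\|^2 \;\leq\; (1-\theta)\,g(w^{(k)}) + \theta\, g(v).
    \end{equation}
\end{lemma}

\begin{proof}
    Write $w = w^{(k)}$ and $w^+ = w^{(k+1)}$, and set
    \begin{equation}
        M_k(u) := g(w) + s(w)^T(u-w) + \sum_{j \in \J} \frac{1}{2t_j}\|u_j - w_j\|^2 .
    \end{equation}
    Up to a constant, $M_k(u)$ equals $\sum_j \frac{1}{2t_j}\|u_j - [w_j - t_j s_j(w)]\|^2$, so $w^+$ minimizes $M_k$ over $\Omega$.
    Hence
    \begin{align*}
        g(w^+) + \beta\|w^+ - w\|^2
        &\leq M_k(w^+) && \text{by the upper bound in \eqref{eq:bounds}}\\
        &\leq M_k\big(w + \theta(v-w)\big) && \text{since $w + \theta(v-w) \in \Omega$}\\
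        &\leq g(w) + \theta\Big[s(w)^T(v-w) + \frac{\mu}{2}\|v-w\|^2\Big] && \text{since $\theta/t_j \leq \mu$}\\
        &\leq g(w) + \theta\big[g(v) - g(w)\big] && \text{by the lower bound in \eqref{eq:bounds}.} \qedhere
    \end{align*}
\end{proof}

It remains to choose $v$ in three ways.

\begin{proof}[Proof of Theorem~\ref{thm:values}]
    The choice $v = w^{(k)}$ in \eqref{eq:key} gives
    \begin{equation}
        \label{eq:descent}
        g(w^{(k+1)}) + \beta\|w^{(k+1)} - w^{(k)}\|^2 \leq g(w^{(k)}).
    \end{equation}
    As $\beta \geq 0$ and $g \geq 0$, we get $g(w^{(k)}) \downarrow g^* \geq 0$.
    A cluster point $w^*$ lies in the closed set $\Omega$, and $g(w^*) = g^*$ by continuity.

    Let $z \in \Omega$ be close enough to $w^*$ that $S(w^*) \subseteq S(z)$, and choose $v^{(k)} := z + \frac{1-\theta}{\theta}(w^* - w^{(k)})$.
    Then $(1-\theta)w^{(k)} + \theta v^{(k)} = (1-\theta)w^* + \theta z$ lies in $\Omega$ by \eqref{eq:segment}, so \eqref{eq:key} gives
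    \begin{equation}
        g^* \leq (1-\theta)\,g(w^{(k)}) + \theta\, g(v^{(k)}).
    \end{equation}
    Along a subsequence with $w^{(k)} \to w^*$ we have $v^{(k)} \to z$.
    Thus $g^* \leq (1-\theta)g^* + \theta g(z)$, that is, $g(w^*) \leq g(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iterates}]
    Let $e_k := g(w^{(k)}) - g^* \geq 0$.
    The sequence $S(w^{(k)})$ takes finitely many values, so there is an index $K$ such that every value taken at some $k \geq K$ is taken infinitely often.
    Fix $k \geq K$.
    By \eqref{eq:segment}, we may choose $v = w^{(\ell)}$ in \eqref{eq:key} for any $\ell$ with $S(w^{(\ell)}) = S(w^{(k)})$.
    Letting $\ell \to \infty$ through these indices, so that $g(w^{(\ell)}) \to g^*$, we obtain
    \begin{equation}
        \label{eq:linear}
        e_{k+1} + \beta\|w^{(k+1)} - w^{(k)}\|^2 \leq (1-\theta)\,e_k \qquad \text{for all } k \geq K.
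    \end{equation}
    The strict step size condition gives $\beta > 0$ and $\theta < 1$.
    Hence $e_k \leq (1-\theta)^{k-K}e_K$ and
    \begin{equation}
        \|w^{(k+1)} - w^{(k)}\| \leq \sqrt{e_K/\beta}\;(1-\theta)^{(k+1-K)/2} \qquad \text{for all } k \geq K.
    \end{equation}
    Summing this geometric series shows that $w^{(k)}$ converges at the stated rate.
    Its limit is a local minimizer by Theorem~\ref{thm:values}.

    Finally, adding \eqref{eq:descent} over $k = 0,\dots,n-1$ shows that some $k < n$ satisfies
    \begin{equation}
        \sum_{j \in \J} \frac{1}{t_j^2}\|w_j^{(k+1)} - w_j^{(k)}\|^2
        \leq \frac{1}{\tau^2}\|w^{(k+1)} - w^{(k)}\|^2
        \leq \frac{e_0}{n\beta\tau^2}.
    \end{equation}
    Under \eqref{eq:complexity} the right side is at most $\epsilon$, so $w^{(k)}$ is $\epsilon$-accurate with $\bar w = w^{(k+1)}$.
\end{proof}

This completes the proof of the results of \cite{mka}.
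We close with the extension to the beamlet intensities.

\begin{proof}[Proof of Corollary~\ref{cor:beamlets}]
    The derivation of \eqref{eq:linear} is also valid when $\beta = 0$, so $e_k$ still tends to zero geometrically.
    By \eqref{eq:upper} and the minimizing property of $w^{(k+1)}$,
    \begin{equation}
        f(x^{(k+1)},w^{(k+1)}) \leq M_k(w^{(k+1)}) \leq M_k(w^{(k)}) = g(w^{(k)}).
    \end{equation}
    Since $x^{(k+2)}$ minimizes the $\mu$-strongly convex function $f(\cdot,w^{(k+1)})$ over $\{x \geq 0\}$, it follows that
    \begin{equation}
        \frac{\mu}{2}\|x^{(k+1)} - x^{(k+2)}\|^2 \leq f(x^{(k+1)},w^{(k+1)}) - g(w^{(k+1)}) \leq e_k .
    \end{equation}
    Therefore $x^{(k)}$ converges R-linearly to some $x^* \geq 0$.
    The function $f$ is coercive and $f(x^{(k+1)},w^{(k)}) = g(w^{(k)}) \leq g(w^{(0)})$, so $w^{(k)}$ has a cluster point $w^*$, which is a local minimizer by Theorem~\ref{thm:values}.
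    Passing to the limit along a subsequence gives $f(x^*,w^*) = g(w^*)$, and so $x^* = x(w^*)$.
\end{proof}

\end{document}
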